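\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title[Preservation of nonuniform complete observability]{Nonuniform complete observability; a criterion for preservation by all bounded output feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite dimensional linear time-varying systems that are nonuniformly completely observable with a prescribed observation window, and whose controllability Gramian has a nonuniform exponential upper bound. We prove that this observability survives every bounded output feedback if and only if the solution of a scalar Volterra equation, built from open loop data, obeys a bound of the same kind. When it does not, arbitrarily small smooth feedbacks destroy the property. As consequences, we extend the known sufficient conditions to plants with the nonuniform Kalman property and to the critical exponent, show that this exponent is sharp for bounded windows, and obtain a dual criterion for controllability.
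\end{abstract}

\maketitle

\section{Introduction}

\subsection{State of art}
Since the work of Kalman \cite{Kalman}, the information that the output of a linear system carries about its state has been measured by a Gramian matrix. Let $J=[0,+\infty)$ or $J=\mathbb{R}$, and consider
\begin{equation}\label{system}
\dot{x}(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t),\qquad t\in J,
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^p$ and $y\in\mathbb{R}^m$. All coefficients and gains in this paper are measurable and bounded on bounded intervals. If $\Phi$ is the transition matrix of the \emph{plant} $\dot x=A(t)x$, the observability and controllability Gramians are
\begin{align*}
M(t,\tau)&=\int_t^{\tau}\Phi^T(s,t)C^T(s)C(s)\Phi(s,t)\,ds,\\
W(t,\tau)&=\int_t^{\tau}\Phi(t,s)B(s)B^T(s)\Phi^T(t,s)\,ds.
\end{align*}
The pair $(A,C)$ is \emph{completely observable} if for each $t$ we have $M(t,\tau)>0$ for some $\tau>t$.

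An output feedback $u=-F(t)y$ replaces $A$ by $A-KC$, where $K=BF$. It does not act on a trajectory whose output vanishes, so it preserves complete observability. The preservation of quantitative bounds on $M$ is a more delicate matter.

\subsubsection{\textnormal{\textbf{Uniform perspective}}}
Uniform complete observability asks for positive upper and lower bounds on $M(t,t+\sigma)$ that do not depend on $t$. Its invariance under output feedback is a standard tool of adaptive control \cite{IS,SB}. Zhang and Zhang \cite{ZZ} revisited the proof and gave bounds for the closed loop Gramian, and Liu and Huang \cite{LH} obtained a version relative to invariant subspaces.

\subsubsection{\textnormal{\textbf{Nonuniform framework}}}
Following the controllability notion of Huerta, Monz\'on and Robledo \cite{HMR}, Huerta \cite{H} calls $(A,C)$ \emph{nonuniformly completely observable} (NUCO) if there are $\nu_0,\nu_1\ge0$ and positive functions $\vartheta_0,\vartheta_1,\sigma_0$ such that
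\begin{equation}\label{nuco}
\vartheta_0(\sigma)e^{-2\nu_0|t|}I\le M(t,t+\sigma)\le\vartheta_1(\sigma)e^{2\nu_1|t|}I
\qquad (t\in J,\ \sigma\ge\sigma_0(t)).
\end{equation}
We call $\sigma_0$ the \emph{window}. The two preservation theorems known to us assume \emph{nonuniform bounded growth},
\begin{equation}\label{nubg}
\|\Phi(s,q)\|\le K_0e^{a|s-q|+\varepsilon|q|}\qquad(s,q\in J),
\end{equation}
together with the estimates
\begin{equation}\label{KC}
\|K(s)\|\le\mathcal{K}e^{\delta|s|},\qquad \|C(s)\|\le\mathcal{C}e^{-\gamma|s|}.
\end{equation}
Huerta \cite[Theorem 4.1]{H} proved on $[0,+\infty)$ that $(A,C)$ is NUCO if and only if $(A-KC,C)$ is, provided that $\delta>0$ and $\gamma>\varepsilon+\delta>a$. Huerta and Monz\'on \cite[Theorem 8]{HM2} proved the same equivalence on $\mathbb{R}$, for the variant of NUCO with two Gramians introduced in \cite{HM1}. With the signs of \eqref{KC}, they require $\delta<0$, $\gamma\le0$ and $\gamma>\varepsilon+\delta$.

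Both proofs keep the window and replace $\nu_0$ by $2\nu_0+\nu_1$. Both conditions are only sufficient. They force $\|K\|\,\|C\|$ to decay exponentially, which excludes even constant nonzero $K$ and $C$. In \cite[Section 5]{H} it is also asked whether \eqref{nubg} can be relaxed to the \emph{nonuniform Kalman property}
\begin{equation}\label{kalman}
\|\Phi(s,q)\|\le\kappa(|s-q|)\,e^{\varepsilon|q|}\qquad(s,q\in J),
\end{equation}
where $\varepsilon\ge0$ and $\kappa$ is bounded on bounded sets.

\subsection{Novelty of this work}
Our main result, Theorem \ref{main}, gives a condition that is necessary as well as sufficient. Suppose that $(A,C)$ is NUCO with window $\sigma_0$ and that $W$ has an upper bound like the one in \eqref{nuco}. Then every bounded output feedback preserves NUCO with that window if and only if the solution of the scalar equation
\begin{equation}\label{volterra}
\eta(s)=\|C(s)\Phi(s,t)\|+\int_t^s\|C(s)\Phi(s,q)B(q)\|\,\eta(q)\,dq
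\end{equation}
has such an upper bound in $L^2(t,t+\sigma)$. Otherwise NUCO is destroyed by smooth feedbacks of arbitrarily small supremum norm. The assumption on $W$ holds whenever the plant satisfies \eqref{kalman} and $B$ grows at most exponentially, at any rate. In particular it holds in \cite{H,HM2}, with $B=K$.

We draw three consequences.
\begin{itemize}
\item[a)] Under \eqref{kalman} and \eqref{KC}, the inequality $\gamma\ge\varepsilon+\delta$ suffices, and $\nu_0,\nu_1$ do not change. This contains both earlier theorems and answers the question of \cite{H}. For bounded windows there is a counterexample whenever $\gamma<\varepsilon+\delta$ (Theorem \ref{threshold}).
\item[b)] For an observable time-invariant system of relative degree $d$ on $[0,+\infty)$, all feedbacks dominated by a nondecreasing function $k$ preserve NUCO with a constant window exactly when $k(t)=o(t^d)$ (Theorem \ref{lti}).
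\item[c)] If $M$ has the upper bound in \eqref{nuco}, the same criterion governs the preservation of nonuniform complete controllability (Theorem \ref{dual}).
\end{itemize}

Sufficiency follows the classical route of variation of constants and Gronwall's inequality, as in \cite{SB,ZZ,H}. The new step is the converse, Theorem \ref{converse}. It shows that taking norms inside the integral in \eqref{volterra} loses at most a power, depending only on $n$ and on the size of the feedbacks, together with polynomial factors in the open loop Gramians. Its proof combines two known devices: adapting a norm to a family of linear maps through their orbits, which goes back to Rota and Strang \cite{RS}, and replacing a body by its ellipsoid of inertia (see \cite{MT}). The principle that an upper estimate of Gronwall type can be attained by small perturbations appears, for central exponents, in the work of Millionshchikov \cite{Mi}.

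\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms and $\|\cdot\|_2$ for the norm of $L^2(t,\tau)$. Symmetric matrices are ordered as quadratic forms, and $\|X^{-1}\|=+\infty$ if $X$ is singular. The set of measurable $p\times m$ matrix functions with $\|F(s)\|\le r$ on $J$ is $\mathcal{F}_r$. A subscript $F$, as in $\Phi_F$ or $M_F$, indicates that $A$ has been replaced by $A-BFC$. We often omit the arguments $(t,\tau)$.

\subsection{Structure of the article}
Section 2 fixes the definitions and explains the role of the window. Section 3 introduces the loop index and compares it, in both directions, with the worst closed loop behavior on a finite interval. Section 4 contains the main result and its consequences, and Section 5 some final comments.

\section{Observability and controllability: nonuniform preliminaries}

A window is any function $\sigma_0\colon J\to(0,+\infty)$. The following terminology abbreviates estimates such as \eqref{nuco}.

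\begin{definition}
A quantity $\Theta(t,\tau)\in[0,+\infty]$ is \emph{moderate} for the window $\sigma_0$ if there are a \emph{rate} $\mu\ge0$ and a function $\alpha\colon(0,+\infty)\to(0,+\infty)$ such that
\[
\Theta(t,t+\sigma)\le\alpha(\sigma)e^{\mu|t|}\qquad(t\in J,\ \sigma\ge\sigma_0(t)).
\]
A matrix is moderate if its norm is moderate.
\end{definition}

Sums, products and fixed positive powers of moderate quantities are moderate. We also need the Gramians referred to the final time,
\[
N=\Phi^T(t,\tau)M\Phi(t,\tau),\qquad R=\Phi(\tau,t)W\Phi^T(\tau,t).
\]

\begin{definition}
Fix a window $\sigma_0$.
\begin{itemize}
\item[a)] $(A,C)$ is \emph{NUCO} if $M$ and $M^{-1}$ are moderate.
\item[b)] $(A,C)$ is \emph{strongly NUCO} if $M^{\pm1}$ and $N^{\pm1}$ are moderate.
\item[c)] $(A,B)$ is \emph{nonuniformly completely controllable} (NUCC) if $W^{\pm1}$ and $R^{\pm1}$ are moderate.
\end{itemize}
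\end{definition}

These are the definitions of \cite{H}, of \cite{HM1,HM2} and of \cite{HMR}, respectively, with the window made explicit. The word ``strongly'' only serves to tell the first two apart.

\begin{lemma}\label{strong}
A NUCO pair is strongly NUCO if and only if $\Phi(\tau,t)$ and $\Phi(t,\tau)$ are moderate.
\end{lemma}

\begin{proof}
The definition of $N$ gives sufficiency. It also gives $\|\Phi(t,\tau)\|^2\le\|N\|\,\|M^{-1}\|$ and $\|\Phi(\tau,t)\|^2\le\|M\|\,\|N^{-1}\|$, hence necessity.
\end{proof}

The next observation explains why the window has to be prescribed.

\begin{proposition}\label{free}
A completely observable pair is strongly NUCO for some window, with all rates equal to zero.
\end{proposition}

\begin{proof}
Choose an increasing sequence $\tau_j>j$, $j\ge1$, with $M(j,\tau_j)>0$, and set $\sigma_0(t)=\tau_j+j$ for $j-1\le|t|<j$. Given $\sigma\ge\tau_1+1$, let $j$ be the largest index with $\tau_j+j\le\sigma$. Every $t$ with $\sigma_0(t)\le\sigma$ lies in the compact set $J\cap[-j,j]$. For $t$ in this set, $[t,t+\sigma]$ contains $[j,\tau_j]$. Hence $M(t,t+\sigma)$ and $N(t,t+\sigma)$ are positive definite and continuous in $t$ there, so they and their inverses are bounded by a number depending only on $\sigma$.
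\end{proof}

Thus the strict separation between NUCO and complete observability described in \cite{H,HM1} requires a restriction on the window, such as boundedness. If the closed loop may choose a new window freely, every gain preserves NUCO. The substantial question, which the proofs in \cite{H,HM2} do address, is preservation with the \emph{same} window. From now on an arbitrary window $\sigma_0$ is fixed, unless we say otherwise.

\section{The loop index; Gramian estimates and their converse}

\subsection{Definition and direct estimates}
Fix an interval $[t,\tau]\subset J$ and put
\[
b(s)=\Phi(t,s)B(s),\qquad c(s)=C(s)\Phi(s,t),\qquad h(s,q)=\|c(s)b(q)\|.
\]
Thus $h(s,q)=\|C(s)\Phi(s,q)B(q)\|$ is the norm of the impulse response, and
\begin{equation}\label{traces}
\int_t^\tau\|b(s)\|^2ds\le\tr W,\qquad \int_t^\tau\|c(s)\|^2ds\le\tr M.
\end{equation}

\begin{definition}
A \emph{majorant} on $[t,\tau]$ is a pair $(f,g)$ of nonnegative bounded measurable functions such that $h(s,q)\le f(s)g(q)$ for $t\le q\le s\le\tau$. The \emph{loop index} of \eqref{system} is
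\[
\Lambda(t,\tau)=\inf_{(f,g)}\ \bigl(1+\|f\|_2\|g\|_2\bigr)\exp\int_t^\tau f(s)g(s)\,ds,
\]
where the infimum is taken over all majorants.
\end{definition}

The pair $(\|c\|,\|b\|)$ is always a majorant. However, when $M$ and $W$ grow exponentially in $|t|$, the bound it gives for $\Lambda$ may be doubly exponential.

Let $\mathcal{H}$ be the Volterra operator $(\mathcal{H}\phi)(s)=\int_t^sh(s,q)\phi(q)\,dq$ on $L^2(t,\tau)$, and put
\[
\rho(t,\tau)=\|(I-\mathcal{H})^{-1}\|.
\]
The solution of \eqref{volterra} is $\eta=(I-\mathcal{H})^{-1}\|c(\cdot)\|$. The quantities $\Lambda$, $\rho$ and $\|\eta\|_2$ involve only the open loop system.

To describe the closed loop, let $Z_F$ be the transition matrix of
\[
\dot z=-b(s)F(s)c(s)z,\qquad s\in[t,\tau].
\]
Then $\Phi_F(s,t)=\Phi(s,t)Z_F(s,t)$. For $r>0$ we define
\[
S_r(t,\tau)=\sup_{F\in\mathcal{F}_r}\|M_F(t,\tau)\|,\qquad
G_r(t,\tau)=\sup_{F\in\mathcal{F}_r}\|Z_F(\tau,t)\|\ge1 .
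\]
By Gronwall's inequality, both are bounded when $t$ and $\tau$ range over a bounded set.

\begin{lemma}\label{direct}
Let $r>0$, $\bar r=\max\{1,r\}$ and $F\in\mathcal{F}_r$. On every interval $[t,\tau]$:
\begin{itemize}
\item[a)] $\Lambda^{-2\bar r}M\le M_F\le\Lambda^{2\bar r}M$;
\item[b)] $\rho\le\Lambda$ and $S_1\le\|\eta\|_2^2\le\rho^2\tr M$;
\item[c)] $G_r\le1+r\sqrt{S_r\tr W}$;
\item[d)] $\|Z_F(\tau,t)^{-1}\|\le G_r^{2n-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(f,g)$ be a majorant. By induction on $j\ge1$, the kernel of $\mathcal{H}^j$ is at most
\[
\frac{f(s)g(q)}{(j-1)!}\Bigl(\int_q^sfg\Bigr)^{j-1}.
\]
Hence the series $(I-\bar r\mathcal{H})^{-1}=\sum_{j\ge0}\bar r^j\mathcal{H}^j$ converges, and its sum preserves nonnegativity. Moreover, by Bernoulli's inequality,
\[
\sum_{j\ge0}\bar r^j\|\mathcal{H}^j\|\le1+\bar r\|f\|_2\|g\|_2\,e^{\bar r\int_t^\tau fg}
\le\Bigl[(1+\|f\|_2\|g\|_2)\,e^{\int_t^\tau fg}\Bigr]^{\bar r}.
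\]
Taking the infimum, we obtain
\begin{equation}\label{resolvent}
\|I+\bar r\mathcal{H}\|\le\Lambda^{\bar r},\qquad\|(I-\bar r\mathcal{H})^{-1}\|\le\Lambda^{\bar r}.
\end{equation}

Given $x_0\in\mathbb{R}^n$, the open and closed loop outputs are $y(s)=c(s)x_0$ and $y_F(s)=c(s)Z_F(s,t)x_0$. Their squared $L^2$ norms are $x_0^TMx_0$ and $x_0^TM_Fx_0$. We have
\begin{equation}\label{voc}
Z_F(s,t)x_0=x_0-\int_t^sb(q)F(q)y_F(q)\,dq .
\end{equation}
Multiplying by $c(s)$ gives $|y_F-y|\le\bar r\mathcal{H}|y_F|$ pointwise, and therefore
\begin{equation}\label{pointwise}
|y|\le(I+\bar r\mathcal{H})|y_F|,\qquad|y_F|\le(I-\bar r\mathcal{H})^{-1}|y|.
\end{equation}
Together with \eqref{resolvent}, this proves a).

For $r=1$, \eqref{resolvent} gives $\rho\le\Lambda$ and \eqref{pointwise} gives $|y_F|\le\eta\,|x_0|$. Now b) follows from \eqref{traces}. Part c) follows from \eqref{voc} at $s=\tau$, the Cauchy--Schwarz inequality and \eqref{traces}.

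Finally, Liouville's formula gives $\det Z_F(\tau,t)^{-1}=\det Z_{-F}(\tau,t)\le G_r^n$. Every invertible $n\times n$ matrix satisfies $\|Z^{-1}\|\le\|Z\|^{n-1}/|\det Z|$, which proves d).
\end{proof}

\subsection{A converse estimate}
We now construct a majorant from a bound on the closed loop systems.

\begin{theorem}\label{converse}
For every system \eqref{system}, every interval $[t,\tau]\subset J$ and every $r>0$,
\begin{equation}\label{convest}
\Lambda\le\Bigl(1+G_r^{(n+2)/2}\sqrt{\tr M\,\tr W}\Bigr)\,G_r^{\,n(n+2)/(2r)} .
\end{equation}
\end{theorem}

\begin{proof}
Write $G=G_r(t,\tau)$ and let $\mathbb{B}$ be the open unit ball of $\mathbb{R}^n$.

\smallskip
\emph{Step 1: the inertia matrix of the reachable set.} For $s\in[t,\tau]$ consider the open set
\[
D(s)=\bigcup_{F\in\mathcal{F}_r}Z_F(s,t)\mathbb{B}.
\]
Since $\mathcal{F}_r$ is closed under concatenation,
\begin{equation}\label{invariance}
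Z_F(s,q)D(q)\subset D(s)\qquad(t\le q\le s\le\tau,\ F\in\mathcal{F}_r).
\end{equation}
The choice $F=0$ shows that $\mathbb{B}=D(t)\subset D(q)\subset D(s)\subset D(\tau)\subset G\mathbb{B}$. Define
\[
P(s)=\Bigl(\int_{\mathbb{B}}z_1^2\,dz\Bigr)^{-1}\int_{D(s)}zz^T\,dz .
\]
The inclusions above imply
\begin{equation}\label{monotone}
I=P(t)\le P(q)\le P(s)\le G^{n+2}I\qquad(q\le s).
\end{equation}
Integrating $zz^T$ over the two sides of \eqref{invariance} and changing variables, we also get
\begin{equation}\label{inertia}
\det Z_F(s,q)\cdot Z_F(s,q)P(q)Z_F^T(s,q)\le P(s).
\end{equation}

\smallskip
\emph{Step 2: the majorant.} By \eqref{monotone} and polarization, the entries of $P$ have bounded variation. In particular, the functions
\[
f(s)=\|c(s)P(s)^{1/2}\|,\qquad g(s)=\|P(s)^{-1/2}b(s)\|
\]
are measurable and bounded. For $q\le s$ we have $P(s)^{-1}\le P(q)^{-1}$, so
\[
h(s,q)\le f(s)\,\|P(s)^{-1/2}b(q)\|\le f(s)g(q).
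\]
Thus $(f,g)$ is a majorant. By \eqref{monotone} and \eqref{traces},
\begin{equation}\label{L2}
\|f\|_2\|g\|_2\le G^{(n+2)/2}\sqrt{\tr M\,\tr W}.
\end{equation}

\smallskip
\emph{Step 3: a differential inequality.} We claim that
\begin{equation}\label{logdet}
\frac{d}{ds}\log\det P(s)\ge2rf(s)g(s)\qquad\text{for almost every }s.
\end{equation}
Almost every $s\in(t,\tau)$ is a point of differentiability of $P$ and a Lebesgue point of each product of an entry of $b$ with an entry of $c$. Fix such an $s$. For every \emph{constant} matrix $F$ with $\|F\|\le r$, and with $X=b(s)Fc(s)$, we have
\[
Z_{\pm F}(s+\theta,s)=I\mp\theta X+o(\theta)\qquad(\theta\downarrow0).
\]
We insert this in \eqref{inertia} for the times $s$ and $s+\theta$, subtract $P(s)$, divide by $\theta$ and pass to the limit. For both signs,
\[
P'\ge\pm\bigl(XP+PX^T+(\tr X)P\bigr),
\]
where $P$ and $P'$ are evaluated at $s$.

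Choose unit vectors $v\in\mathbb{R}^p$ and $w\in\mathbb{R}^m$ such that
\[
\xi=P^{-1/2}b(s)v,\qquad\zeta=P^{1/2}c^T(s)w
\]
satisfy $|\xi|=g(s)$ and $|\zeta|=f(s)$. Take $F=rvw^T$, so that $P^{-1/2}XP^{1/2}=r\xi\zeta^T$. The last inequality becomes
\[
P^{-1/2}P'P^{-1/2}\ge\pm Y,\qquad Y=r\bigl(\xi\zeta^T+\zeta\xi^T+(\xi^T\zeta)I\bigr).
\]
Evaluating it on an orthonormal eigenbasis of $Y$, we see that $\tr(P^{-1}P')$ is at least the sum of the absolute values of the eigenvalues of $Y$.

If $n=1$, this sum is $3r|\xi||\zeta|$. If $n\ge2$, the numbers $\xi^T\zeta\pm|\xi||\zeta|$ are eigenvalues of $\xi\zeta^T+\zeta\xi^T$. Then $Y$ has two eigenvalues that differ by $2r|\xi||\zeta|$, so the sum is at least $2r|\xi||\zeta|$. As $\tr(P^{-1}P')=(\log\det P)'$, this proves \eqref{logdet}.

\smallskip
\emph{Step 4: conclusion.} The function $\log\det P$ is nondecreasing, so the integral of its derivative does not exceed its increment. By \eqref{logdet} and \eqref{monotone},
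\[
2r\int_t^\tau f(s)g(s)\,ds\le\log\det P(\tau)\le n(n+2)\log G .
\]
This estimate and \eqref{L2} give \eqref{convest}.
\end{proof}

\begin{corollary}\label{equiv}
Suppose that $M$ and $W$ are moderate, and let $r>0$. If one of the quantities $\Lambda$, $\rho$, $\|\eta\|_2$, $S_r$, $G_r$ is moderate, then all of them are.
\end{corollary}

\begin{proof}
For any $r>0$, moderateness passes from $\Lambda$ to $S_r$ by Lemma \ref{direct} a), from $S_r$ to $G_r$ by Lemma \ref{direct} c), and from $G_r$ to $\Lambda$ by Theorem \ref{converse}. By Lemma \ref{direct} b) it also passes from $\Lambda$ to $\rho$, then to $\|\eta\|_2$, then to $S_1$, and hence back to $\Lambda$.
\end{proof}

\section{Conservation of observability by output feedback: the criterion}

\subsection{Main result}
In the definition of NUCO, the constants of the closed loop may depend on the feedback. The following gliding hump argument shows that the upper bounds can be chosen independently of it.

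\begin{lemma}\label{hump}
Let $r>0$. If $M_F$ is moderate for each $F\in\mathcal{F}_r$ of class $C^\infty$, then $S_r$ is moderate.
\end{lemma}

\begin{proof}
Suppose that $S_r$ is not moderate. Then for each integer $k\ge1$ there is $\sigma_k>0$ such that
\[
\sup\bigl\{e^{-k|t|}S_r(t,t+\sigma_k):t\in J,\ \sigma_0(t)\le\sigma_k\bigr\}=+\infty .
\]
Since $S_r$ is locally bounded, the supremum remains infinite when any bounded set of values of $t$ is removed.

Let $(k_j)_{j\ge1}$ be a sequence in which every positive integer occurs infinitely often. We can choose inductively $t_j\in J$ with $\sigma_0(t_j)\le\sigma_{k_j}$, and $F_j\in\mathcal{F}_r$, so that the interval $I_j=[t_j,t_j+\sigma_{k_j}]$ is disjoint from $[-j,j]\cup I_1\cup\dots\cup I_{j-1}$ and
\begin{equation}\label{large}
\|M_{F_j}(t_j,t_j+\sigma_{k_j})\|>j\,e^{k_j|t_j|}.
\end{equation}
The left side depends only on the restriction of $F_j$ to $I_j$, and by Gronwall's inequality it depends continuously on it in $L^1(I_j)$. Truncation and mollification preserve the bound $r$. We may therefore assume that $F_j$ is smooth and supported in the interior of $I_j$.

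The sum $F=\sum_jF_j$ is locally finite, so it is a smooth element of $\mathcal{F}_r$. By hypothesis $M_F$ is moderate, with some rate $\mu$ and some function $\alpha$. Fix an integer $k\ge\max\{1,\mu\}$. Then \eqref{large} gives $j<\alpha(\sigma_k)$ for the infinitely many $j$ with $k_j=k$, a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let $J=[0,+\infty)$ or $J=\mathbb{R}$, and fix any window $\sigma_0$.

\smallskip
\noindent\textnormal{(A)} Suppose that $\Lambda$ is moderate with rate $\mu$, and let $F\in\mathcal{F}_r$ with $r\ge1$. Then $(A,C)$ is NUCO if and only if $(A-BFC,C)$ is NUCO. If one pair satisfies \eqref{nuco} with exponents $\nu_0,\nu_1$, the other does with $\nu_0+r\mu$, $\nu_1+r\mu$.

\smallskip
\noindent\textnormal{(B)} Suppose that $(A,C)$ is NUCO and that $W$ is moderate. The following statements are equivalent:
\begin{itemize}
\item[(i)] $(A-BFC,C)$ is NUCO for every bounded measurable $F$;
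\item[(ii)] for some $r>0$, $(A-BFC,C)$ is NUCO for every $F\in\mathcal{F}_r$ of class $C^\infty$;
\item[(iii)] the loop index $\Lambda$ is moderate;
\item[(iv)] the resolvent norm $\rho$ is moderate;
\item[(v)] the norm $\|\eta\|_2$ of the solution of \eqref{volterra} is moderate.
\end{itemize}

\smallskip
\noindent\textnormal{(C)} If $W$ is moderate, the equivalences in \textnormal{(A)} and \textnormal{(B)} remain true when NUCO is replaced throughout by strongly NUCO.
\end{theorem}

\begin{proof}
Part (A) follows from Lemma \ref{direct} a).

In (B), both $M$ and $W$ are moderate, so (iii), (iv) and (v) are equivalent by Corollary \ref{equiv}. Part (A) shows that (iii) implies (i), and (i) clearly implies (ii). If (ii) holds, then $S_r$ is moderate by Lemma \ref{hump}, and Corollary \ref{equiv} yields (iii).

To prove (C), suppose that $\Lambda$ and $W$ are moderate, that $F\in\mathcal{F}_r$, and that one of the two pairs is strongly NUCO. By (A) both pairs are NUCO. In particular $M$ is moderate, and so is $G_r$ by Corollary \ref{equiv}. By Lemma \ref{direct} d), $Z_F(\tau,t)$ and its inverse are moderate. Since $\Phi_F(\tau,t)=\Phi(\tau,t)Z_F(\tau,t)$, Lemma \ref{strong} shows that both pairs are strongly NUCO. This is the strong form of (A), and it shows that (iii) implies the strong form of (i). The latter implies the strong form of (ii), which implies (ii) and hence (iii).
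\end{proof}

\begin{remark}\label{comments}
We add four comments on the scope of the theorem.
\begin{itemize}
\item[a)] Suppose, in (B), that (iii) fails. By Corollary \ref{equiv} and Lemma \ref{hump}, for each $r>0$ there is a smooth $F\in\mathcal{F}_r$ for which $M_F$ is not moderate. As $M_F(t,\tau)$ increases with $\tau$, this closed loop is not NUCO for any bounded window either. Only the upper estimate in \eqref{nuco} is lost, because of \eqref{pointwise} and the bound $\|\mathcal{H}\|\le\sqrt{\tr M\,\tr W}$.

\item[b)] A single gain $K$ is covered by taking $B=K$ and $F=I$. A hypothesis on the size of the gain, such as \eqref{KC}, still holds when $K$ is replaced by $KF$ with $F\in\mathcal{F}_1$. Hence, under the assumptions of (B), every hypothesis of this type that guarantees preservation implies (iii).

\item[c)] The assumption on $W$ cannot be omitted from (B). On $[0,+\infty)$, with a constant window, take $A(t)=-e^t$ and $B(t)=C(t)=e^{t/2}$. The closed loop is $\dot x=-e^t(1+F)x$. If $|F|\le1/2$, the substitution $\theta=e^s-e^t$ gives
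\[
\tfrac13(1-e^{-3\sigma})\le M_F(t,t+\sigma)\le1,
\]
so (ii) holds. For $F=-2$ we get $M_F(t,\tau)=\frac12\bigl(e^{2(e^\tau-e^t)}-1\bigr)$, so (i) fails.

\item[d)] The only property of the weight $e^{|t|}$ used in the proof is that it is at least $1$. The theorem therefore holds with any weight $J\to[1,+\infty)$ in its place, for instance $1+|t|$.
\end{itemize}
\end{remark}

\subsection{Two applications; sharp thresholds for the gain}
We first return to the setting of \cite{H,HM2}.

\begin{theorem}\label{threshold}
Let $\varepsilon\ge0$ and $\gamma,\delta\in\mathbb{R}$.
\begin{itemize}
\item[a)] Suppose that \eqref{kalman} and \eqref{KC} hold and that $\gamma\ge\varepsilon+\delta$. For every window, $(A,C)$ is NUCO (respectively, strongly NUCO) if and only if $(A-KC,C)$ is. The exponents $\nu_0,\nu_1$ in \eqref{nuco} can be taken to be the same for both pairs.
\item[b)] If $\gamma<\varepsilon+\delta$, there are $2\times2$ matrix functions $A,C,K$ satisfying \eqref{nubg} and \eqref{KC} such that $(A,C)$ is strongly NUCO for every window, while $(A-KC,C)$ is not NUCO for any bounded window.
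\end{itemize}
\end{theorem}

\begin{proof}
a) Take $B=K$ and $F=I$. We may assume that $\kappa$ is nondecreasing. For $t\le q\le s\le t+\sigma$,
\[
h(s,q)\le\mathcal{C}\mathcal{K}\kappa(\sigma)e^{|\gamma|\sigma}e^{(\varepsilon+\delta-\gamma)|q|}\le\mathcal{C}\mathcal{K}\kappa(\sigma)e^{|\gamma|\sigma}.
\]
Taking $f$ equal to the last constant and $g=1$ shows that $\Lambda$ is moderate with rate $0$. Moreover,
\[
\|W(t,t+\sigma)\|\le\sigma\mathcal{K}^2\kappa(\sigma)^2e^{2(\varepsilon+|\delta|)(|t|+\sigma)},
\]
so $W$ is moderate. Parts (A) and (C) of Theorem \ref{main} apply.

b) Put $\omega=\varepsilon+\delta-\gamma>0$. Let $\chi\colon\mathbb{R}\to[0,1]$ be smooth and $1$-periodic, with $\chi=1$ on $[0,\frac14]$ and $\chi=0$ on $[\frac12,\frac34]$. Define $U=\diag(u_1,u_2)$, where
\[
u_1(s)=e^{\varepsilon|s|\chi(e^{\omega s})},\qquad u_2(s)=e^{\varepsilon|s|(1-\chi(e^{\omega s}))},
\]
and set
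\[
A=\dot UU^{-1},\qquad C(s)=e^{-\gamma|s|}I,\qquad
K(s)=-e^{\delta|s|}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The matrix $\Phi(s,q)=U(s)U(q)^{-1}$ is diagonal, with diagonal entries between $e^{-\varepsilon|q|}$ and $e^{\varepsilon|s|}$. Hence \eqref{nubg} holds with $K_0=1$ and any $a\ge\varepsilon$, and
\[
e^{-2\varepsilon|t|}\int_t^\tau e^{-2\gamma|s|}ds\;I\le M(t,\tau)\le\int_t^\tau e^{2(\varepsilon-\gamma)|s|}ds\;I .
\]
By Lemma \ref{strong}, $(A,C)$ is strongly NUCO for every window.

For $s\ge0$, the substitution $x=Uz$ turns $\dot x=(A-KC)x$ into
\[
\dot z_1=e^{(\delta-\gamma)s}\frac{u_2}{u_1}\,z_2,\qquad
\dot z_2=e^{(\delta-\gamma)s}\frac{u_1}{u_2}\,z_1 .
\]
Take $t\ge0$ and $z(t)=(1,1)^T$. Both components are positive and increasing for $s\ge t$. In the variable $\theta=e^{\omega s}$ we have $dz_2/d\theta=z_1/\omega$ where $\chi(\theta)=1$, and $dz_1/d\theta=z_2/\omega$ where $\chi(\theta)=0$. So whenever $\theta$ increases by $1$, the quantity $\min\{z_1,z_2\}$ is multiplied by at least $\lambda=1+1/(4\omega)$. Since $|x(s)|\ge|z(s)|$ and $|x(t)|\le\sqrt2\,e^{\varepsilon t}$, the Gramian of $(A-KC,C)$ on $[t,t+\sigma]$ has norm at least
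\[
e^{-2\varepsilon t}\int_t^{t+\sigma}e^{-2\gamma s}\lambda^{2(e^{\omega s}-e^{\omega t}-1)}\,ds .
\]
For each fixed $\sigma>0$, this grows faster than any exponential as $t\to+\infty$.
\end{proof}

The threshold $\gamma=\varepsilon+\delta$ describes the worst system in a class. For a particular system the criterion may allow much larger gains, even unbounded ones.

\begin{theorem}\label{lti}
Let $J=[0,+\infty)$ and let the window be constant. Let $A,B,C$ be constant, with $(A,C)$ observable and $B\neq0$, and let $d\ge1$ be the least integer with $CA^{d-1}B\ne0$. Let $k\colon J\to(0,+\infty)$ be nondecreasing. Then $(A-BFC,C)$ is NUCO for every measurable $F$ with $\|F(t)\|\le k(t)$ if and only if $k(t)/t^d\to0$ as $t\to+\infty$.
\end{theorem}

\begin{proof}
The integer $d$ exists by observability. The pair $(A,C)$ is NUCO, because $M(t,t+\sigma)$ is positive definite and independent of $t$. We apply Theorem \ref{main} to the triple $(A,kB,C)$, for which $h(s,q)=k(q)\|Ce^{(s-q)A}B\|$. With $a=\|A\|$, the exponential series gives constants $c_0,c_1,\theta_0>0$ such that
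\[
\|Ce^{\theta A}B\|\le c_1\frac{\theta^{d-1}}{(d-1)!}e^{a\theta}\quad(\theta\ge0),\qquad
\|Ce^{\theta A}B\|\ge c_0\theta^{d-1}\quad(0\le\theta\le\theta_0).
\]

Suppose that $k(t)=o(t^d)$, and put $\lambda=k(t+\sigma)^{1/d}$. On $[t,t+\sigma]$ we have $h(s,q)\le c_1\lambda e^{(\lambda+a)(s-q)}$. The majorant $f(s)=c_1\lambda e^{(\lambda+a)(s-t)}$, $g(q)=e^{-(\lambda+a)(q-t)}$ yields
\[
\log\Lambda(t,t+\sigma)\le\bigl((2c_1+1)\lambda+a\bigr)\sigma .
\]
For each $\sigma$, the right side is locally bounded in $t$ and is $o(t)$. Thus $\Lambda$ is moderate with any positive rate, and part (A) applies.

Conversely, suppose that $\limsup_{t\to+\infty}k(t)/t^d>0$. Replacing $k(t)$ by $\min\{k(t),(1+t)^d\}$, we may assume that $W$ is moderate. Put $\Delta=(e/(c_0k(t)))^{1/d}$, which tends to $0$ as $t\to+\infty$. Fix $\sigma>0$ and take $t$ so large that $3\Delta\le\min\{\theta_0,\sigma\}$. Let $\phi_j$ be the indicator function of $[t+j\Delta,t+(j+1)\Delta)$. Points in the intervals of indices $j$ and $j+2$ are at a distance between $\Delta$ and $3\Delta$. Therefore
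\[
\mathcal{H}\phi_j\ge c_0k(t)\Delta^d\phi_{j+2}=e\,\phi_{j+2}\qquad\text{if }(j+3)\Delta\le\sigma .
\]
It follows that $(I-\mathcal{H})^{-1}\phi_0\ge e^i\phi_{2i}$ for every integer $i\ge0$ with $(2i+1)\Delta\le\sigma$, and so
\[
\log\rho(t,t+\sigma)\ge\frac{\sigma}{2\Delta}-\frac32 .
\]
Along a sequence of times $t\to+\infty$ we have $1/\Delta\ge c_2t$, where $c_2>0$ does not depend on $\sigma$. A rate $\mu$ for $\rho$ would then satisfy $\mu\ge c_2\sigma/2$ for all large $\sigma$, which is impossible. Hence (iv) fails, and by part (B) some $F\in\mathcal{F}_1$ destroys NUCO for the triple $(A,kB,C)$. The feedback $kF$ is the required one.
\end{proof}

\subsection{Consequence of duality; the criterion for controllability}
The adjoint of \eqref{system} is the triple $(-A^T,-C^T,B^T)$, whose quantities we mark with an asterisk. Since $\Phi^*(s,q)=\Phi^T(q,s)$, we have
\[
M^*=W,\qquad N^*=R,\qquad W^*=M .
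\]
Thus $(A,B)$ is NUCC if and only if $(-A^T,B^T)$ is strongly NUCO, as in \cite{HM1}. The loop index $\Lambda^*$ involves $h(s,q)$ for $s\le q$, whereas $\Lambda$ involves it for $s\ge q$. Nevertheless, the two lead to the same criterion.

\begin{theorem}\label{dual}
Suppose that $(A,B)$ is NUCC and that $M$ is moderate. The following statements are equivalent:
\begin{itemize}
\item[(i)] $(A-BFC,B)$ is NUCC for every bounded measurable $F$;
\item[(ii)] for some $r>0$, $(A-BFC,B)$ is NUCC for every $F\in\mathcal{F}_r$ of class $C^\infty$;
\item[(iii)] the loop index $\Lambda$ of \eqref{system} is moderate.
\end{itemize}
\end{theorem}

\begin{proof}
Closing the adjoint triple with the feedback $F^T$ gives the plant matrix $-(A-BFC)^T$. By Theorem \ref{main} (C), each of (i) and (ii) is therefore equivalent to the moderateness of $\Lambda^*$. On the other hand,
\[
Z^*_{F^T}(\tau,t)=\Phi^T(\tau,t)\Phi_F^T(t,\tau)=\bigl(Z_F(\tau,t)^{-1}\bigr)^T .
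\]
Lemma \ref{direct} d), applied to both triples, gives $G_1^*\le G_1^{2n-1}$ and $G_1\le(G_1^*)^{2n-1}$. By Corollary \ref{equiv}, $\Lambda^*$ is moderate if and only if $\Lambda$ is.
\end{proof}

A state feedback $u=-Lx$ corresponds to $C=L$ and $F=I$. For exponential bounds we obtain the following extension of \cite[Theorem 4.2]{H}.

\begin{corollary}
Suppose that \eqref{kalman} holds, and that $\|L(s)\|\le\mathcal{L}e^{\ell|s|}$ and $\|B(s)\|\le\mathcal{B}e^{-\beta|s|}$ with $\beta\ge\varepsilon+\ell$. For every window, $(A,B)$ is NUCC if and only if $(A-BL,B)$ is NUCC.
\end{corollary}

\begin{proof}
The adjoint plant satisfies \eqref{kalman} with the same $\varepsilon$ and with $\kappa(\sigma)e^{\varepsilon\sigma}$ in place of $\kappa(\sigma)$. Apply Theorem \ref{threshold} a) to the pair $(-A^T,B^T)$ and the gain $-L^T$.
\end{proof}

\section{Conclusions and comments}

For a NUCO system with a prescribed window and a moderate controllability Gramian there are only two possibilities: every bounded output feedback preserves NUCO, or arbitrarily small smooth ones destroy it. The scalar equation \eqref{volterra} decides between them. The criterion is necessary for preservation by a whole ball of feedbacks. For one particular feedback, where cancellations may occur, it is only sufficient.

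\medskip
We leave two questions open.

\medskip
\noindent a) What is the best dependence on $n$ of the exponents in \eqref{convest}? The proof uses Lebesgue measure on the state space, and so it says nothing about infinite dimensional systems.

\medskip
\noindent b) When $W$ is not moderate, Remark \ref{comments} c) shows that small feedbacks may preserve NUCO while large ones destroy it. It would be useful to express the critical size in terms of open loop data.

\end{document}
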